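\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}

\title{Short-Message CoCoA: A Hierarchical Framework for Training with Nuclear-Norm Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a hierarchical scheme for the distributed training of generalized linear models in which most network messages are short. After $t$ network rounds, each carrying a vector of length $d$, the guarantee for Snap ML is an error of order $1/t$. Accelerated methods reach $1/t^2$ with the same traffic of $dt$ numbers. For smooth and strongly convex coupling terms, which include those of lasso and of the duals of support vector machines and logistic regression, we reach $1/t^2$ in $O(t)$ rounds with a total traffic of $O(d\log t+\rho\,t\log^3t)$ numbers. Here $\rho\le d$ is the ratio of the nuclear norm of the data matrix to its spectral norm. To our knowledge, such a bound was previously available only for quadratic objectives. Our main theorem also covers arbitrary smooth convex coupling terms and several GPUs per node. Finally, for two nodes and $d\ge\rho t$, we determine the bit complexity of $\ell_2$-regularized training: it is $\min\{d,\rho t^3\}$ up to logarithmic factors.
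\end{abstract}

\section{Introduction}

Linear models with millions of features are routinely trained on clusters whose nodes each hold several GPUs. The GPUs of one node exchange data quickly, while the network between nodes is often slow. The time spent on that network depends on how many rounds of communication take place and on how long the messages are.

Real data matrices often have only a few large singular values. Only the corresponding directions should need frequent synchronization. The obstacle is that no node knows these directions, and communicating them can cost as much as training itself. We first recall how far existing approaches go.

\textit{Snap ML} \cite{snap} nests the CoCoA method \cite{cocoa} inside itself, so that many intra-node rounds take place per network round. Its rate is not accelerated, and each network round carries the entire shared vector.

\textit{Accelerated methods}, such as FISTA \cite{fista} and accelerated CoCoA+ \cite{acccocoa}, converge at rate $1/t^2$. Gradient sliding \cite{sliding} and the multi-timescale method of Zhang and Jaillet \cite{zj} also let different parts of a problem be updated at different frequencies. The messages keep their full length.

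\textit{Coordinate and random-subspace methods} \cite{nuacdm,sega,jin,omiya} can communicate a few linear measurements per step. The bound for accelerated coordinate descent involves the sum of the row norms of the data matrix. This sum is at least the nuclear norm and can be $\sqrt d$ times larger.

\textit{CORE} \cite{core} is the closest earlier result. It compresses gradients with shared Gaussian vectors and obtains a bound of nuclear-norm type for quadratic objectives. Its bound for smooth strongly convex objectives under Hessian domination alone is not accelerated.

In this paper we obtain the nuclear-norm bound in the presence of arbitrary separable convex terms, which may be nonsmooth or encode constraints. As in \cite{snap}, the problem is
\begin{equation}
\min_{\alpha\in\R^n}\ \cF(\alpha):=f(A\alpha)+g(\alpha),\qquad g(\alpha)=\sum_i g_i(\alpha_i),\qquad A\in\R^{d\times n}.
\label{eq:obj}
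\end{equation}
The function $f$ is convex and $\beta$-smooth, the $g_i$ are closed, proper and convex, $\|\alpha\|\le R$ on $\dom g$, and $\|A\|^2\le c_A$. We fix a minimizer $\alpha^\star$ and write $\varepsilon=\cF(\alpha)-\cF^\star$ for the suboptimality. We denote the nuclear norm by $\|\cdot\|_*$ and set $\|x\|_M^2=x^\top Mx$. All constants in $O(\cdot)$ are absolute.

\paragraph{Contributions.}
\begin{itemize}
\item We give an accelerated scheme for any chain of quadratic upper bounds on $A^\top A$. Each step of the chain adds one term to the error, with a constant that does not depend on the length of the chain.
\item We build a chain from random sketches of decreasing size. The resulting method keeps the accelerated round count, and its traffic is governed by the singular values of $A$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:sc}). No singular vectors are computed or exchanged.
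\item We prove a lower bound against arbitrary randomized protocols, which our scheme matches up to logarithmic factors in high dimension (Theorem~\ref{thm:bits}).
\end{itemize}

\section{System Overview}

The columns of $A$, together with their functions $g_i$, are split arbitrarily over $K$ nodes with $L$ GPUs each. Every GPU knows $f$ and a common random seed. In a \emph{network round}, each node contributes a vector and all nodes receive the sum. The \emph{traffic} of a run is the total length of these sums over all rounds. Our scheme communicates at three levels.

\textit{Level 1.} About $t_0$ times, the nodes aggregate a full shared vector $Ax\in\R^d$.

\textit{Level 2.} About $t_1$ times, they aggregate only sketches $S_jAx$. There are logarithmically many sketch sizes, and shorter sketches are used more often.

\textit{Level 3.} About $t_1t_2$ times, the GPUs of each node communicate among themselves.

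\subsection{Hierarchical Optimization Framework}

The main result of \cite{snap} is the bound
\begin{equation}
\Exp[\varepsilon]\le\frac{4R^2K\beta c_A}{1-\bigl(1-(1-\theta)/L\bigr)^{t_2}}\cdot\frac1{t_1}
\label{eq:old}
\end{equation}
for local solvers of quality $\theta$, obtained with traffic $dt_1$.

To state ours, fix matrices $A^\top A\preceq D\preceq D'$, where $D$ is block diagonal over nodes and $D'$ is block diagonal over GPUs. Two choices are of interest. The \emph{Euclidean choice} is $D=D'=c_AI$. The \emph{CoCoA choice} is $D=\sigma\diag(A_k^\top A_k)$ and $D'=\sigma\bar\sigma\diag(A_{k\ell}^\top A_{k\ell})$. Here $A_k$ and $A_{k\ell}$ are the data of node $k$ and of its GPU $\ell$, and $\sigma\le K$ and $\bar\sigma\le L$ are the separability parameters of \cite{snap}. With either choice, multiplication by $D$ takes at most one intra-node exchange.

Let $B=A(D^+)^{1/2}$, where $D^+$ is the pseudoinverse. Then $A=BD^{1/2}$ and $\|B\|\le1$. The scheme is given a number $\rho\ge1$ such that the singular values of $B$, in decreasing order, satisfy
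\begin{equation}
s_i(B)\le\rho/i\qquad\text{for all }i.
\label{eq:rho}
\end{equation}
This does not restrict the data, since $\rho=\max\{1,\|B\|_*\}\le d$ is always admissible. For the Euclidean choice with $c_A=\|A\|^2$, this value is $\|A\|_*/\|A\|$.

\begin{theorem}\label{thm:main}
Let $1\le t_0\le t_1$ and $t_2\ge1$ be integers, let $\delta\in(0,1)$, and put $h=1+\lfloor\log_2(t_1/t_0)\rfloor$. The scheme of Appendix~\ref{app:hier} uses at most $41t_1$ network rounds, $O(t_1t_2)$ intra-node exchanges and local subtasks per GPU, and traffic
\[
O\Bigl(\min\bigl\{\,dt_1,\ \ dt_0+\rho\,t_1h^3\log(2/\delta)\,\bigr\}\Bigr).
\]
With probability at least $1-\delta$ over the sketches, the following holds for every starting point $\alpha^{(0)}\in\dom g$, where $e=\alpha^{(0)}-\alpha^\star$:
\begin{equation}
\Exp[\varepsilon]\le136\,\beta\left[\frac{\|Ae\|^2}{t_0^2}+\frac{\|e\|_D^2}{t_1^2}+\frac{\|e\|_{D'-D}^2}{(t_1t_2)^2}\right].
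\label{eq:rate}
\end{equation}
The expectation is over the communication schedule.
\end{theorem}

With the Euclidean choice and $t_0=t_1$, the bound is $O(\beta c_AR^2/t_1^2)$. This improves the order of \eqref{eq:old} and removes its dependence on $K$ and $L$. With the CoCoA choice and $L=1$, it gives the rate of \cite{acccocoa}. The gain over accelerated methods comes from taking $t_0\ll t_1$, because full messages pay only for the smaller quantity $\|Ae\|^2\le\|e\|_D^2$. When $f$ is strongly convex, restarts remove that term.

\begin{corollary}\label{cor:sc}
Let $f$ be $\gamma$-strongly convex, and use the Euclidean choice. Each of the following holds with probability at least $1-\delta$ over the sketches.

(a) For every integer $t\ge2$, the restarted scheme attains $\Exp[\varepsilon]\le1088\,\beta c_AR^2/t^2$ in $O(t)$ network rounds with traffic
\[
O\bigl(d\sqrt{\beta/\gamma}\,\log t+\rho\,t\log^3t\,\log(2/\delta)\bigr).
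\]

(b) Suppose also that the $g_i$ are $\mu$-strongly convex, and let $\kappa=\max\{2,\beta c_A/\mu\}$. Then each halving of $\Exp[\varepsilon]$ takes $O(\sqrt\kappa)$ network rounds and traffic $O\bigl(d\sqrt{\beta/\gamma}+\rho\sqrt\kappa\log^3\kappa\,\log(2/\delta)\bigr)$.
\end{corollary}

We have $\gamma=\beta$ for the duals of support vector machines and $\ell_2$-regularized logistic regression. The same holds for lasso and elastic net, restricted to a box that contains a solution. For these models, logarithmically many full messages suffice, and the others have average length $\rho$ up to logarithmic factors.

The construction builds on several known ideas. Writing a quadratic upper bound with an auxiliary variable goes back at least to \cite{ddd}. We use one such variable per step of the chain and run accelerated coordinate descent with nonuniform sampling \cite{nuacdm,ns,qr}. One block is minimized out, as in \cite{do}. Sketched Hessians were used for constrained least squares in \cite{ihs}, and hierarchies of regularized sketches were used to precondition linear systems in \cite{dmy,ds}. What we add is to arrange the sketches into a chain that is \emph{monotone} in the semidefinite order. The whole hierarchy then becomes a single convex problem. This allows arbitrary $g$ and avoids recursive solves, whose overheads would multiply.

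\section{Implementation Details}\label{sec:impl}

\subsection{Local Solver}

\textit{Subtasks.} In each iteration, every GPU minimizes its block of $g(x)+6\beta\|x\|_{D'}^2$ plus a linear term. With the CoCoA choice this has the form of the subtask in \cite{snap}. With the Euclidean choice it splits into scalar problems, so one pass of exact coordinate minimization solves it.

\textit{Inexact Solvers.} Theorem~\ref{thm:main} is stated for exact solutions. If the subtasks of each iteration are solved to total accuracy $\zeta$, the bound \eqref{eq:rate} at most doubles and gains a term $O((t_1t_2)^2\zeta)$; see Appendix~\ref{app:inexact}. A solver that multiplies the subtask gap by at most $\theta$ per call reduces a gap $\Gamma>\zeta$ to $\zeta$ within $\lceil\log(\Gamma/\zeta)/(1-\theta)\rceil$ calls. Thus $\theta$ affects only the local work.

\subsection{Communication Patterns}

\textit{Shared Randomness.} The sketches and the schedule are generated from the common seed and are never sent. Each GPU keeps $O(h)$ vectors of its local length and $O(1)$ vectors of length $d$. Applying a dense sketch with $r$ rows costs $O(rd)$ additional arithmetic operations.

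\textit{Finite Precision.} The savings do not rely on real numbers of unbounded precision. Corollary~\ref{cor:sc}(a) holds, with other absolute constants, when every transmitted number has $O(\log(Kdt))$ bits; see Appendix~\ref{app:inexact}.

\section{Complexity Results}

In this section $f=\frac\beta2\|\cdot\|^2$, and the target accuracy is of order $\beta c_AR^2/t^2$.

\subsection{Comparison with Earlier Bounds}

We take $c_A=\|A\|^2$ and omit logarithmic factors. For the third and fourth entries we apply the cited method to the dual of \eqref{eq:obj}, after adding $\frac{\varepsilon}{2R^2}\|\alpha\|^2$ to $g$. That dual is $1/\beta$-strongly convex, with curvature at most $I/\beta+R^2AA^\top/\varepsilon$.
\begin{itemize}
\item \textit{Snap ML} \cite{snap}: traffic $Kdt^2$, even as $t_2\to\infty$.
\item \textit{Acceleration with full messages} \cite{fista}: traffic $dt$.
\item \textit{CORE for nonquadratic objectives} \cite{core}: traffic $d+t^2\|A\|_F^2/\|A\|^2$.
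\item \textit{Accelerated coordinate descent} \cite{nuacdm}: traffic $d+t\sum_j\|A_{j,:}\|/\|A\|$.
\item \textit{Corollary~\ref{cor:sc}}: traffic $d+t\|A\|_*/\|A\|$.
\end{itemize}
Up to a constant, the last expression is never larger than any of the others, because $\|A\|_*\le\sum_j\|A_{j,:}\|\le\sqrt d\,\|A\|_F$. The improvement can be polynomial. If $s_i(A)=\|A\|/i$, the rows have equal norms, and $d=t$, then the five bounds are $Kt^3$, $t^2$, $t^2$, $t^{3/2}$ and $t$.

\subsection{Bit Complexity}

We now allow arbitrary interactive protocols between two nodes, with public randomness and unlimited local computation. Each node must output its own coordinates of $\alpha$.

\begin{theorem}\label{thm:bits}
There is an absolute constant $c>0$ with the following property. Let $1\le\rho\le d$ and let $t\ge2$ be an integer. Consider protocols that attain $\varepsilon\le c\,\beta c_AR^2/t^2$ with probability at least $1-c$ on every instance with $f=\frac\beta2\|\cdot\|^2$ and $\|A\|_*\le\rho\sqrt{c_A}$. The least worst-case number of bits $\mathcal B$ used by such a protocol satisfies
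\[
c\min\{d,\rho t^3\}-1\ \le\ \mathcal B\ \le\ O\Bigl(\bigl(\min\{d,\rho t^3\}+\rho t\bigr)\log^3t\,\log(\rho t)\Bigr).
\]
\end{theorem}

The two sides agree up to logarithmic factors whenever $d\ge\rho t$. The proof is in Appendix~\ref{app:bits}.

\section{Conclusions}

A hierarchy of message lengths can be combined with the hierarchy of nodes and GPUs. The resulting scheme has the round complexity of accelerated methods. For the standard linear models, its traffic is that of logarithmically many full messages plus a term set by the nuclear norm.

Some limitations remain. The scheme needs a valid $\rho$ as input, and it spends extra arithmetic to save traffic; we have not measured running times. If $f$ is not strongly convex and $\|Ae\|$ is comparable to $\|e\|_D$, our bound only matches the accelerated one. For $d<\rho t$ we prove no lower bound beyond order $d$.

\appendix

\section{Convergence Analysis}\label{app:chain}

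We first analyze an arbitrary chain of upper bounds. Appendix~\ref{app:hier} then constructs the chain that gives \eqref{eq:rate}. Let $m\ge1$ and
\[
Q:=A^\top A=M_0\preceq M_1\preceq\dots\preceq M_m,\qquad\Delta_j:=M_j-M_{j-1},
\]
where $M_m$ is block diagonal over GPUs.

\subsection{Lifted Problem}

The conjugate $f^*$ is $1/\beta$-strongly convex, so $\tilde f:=(f^*-\frac1{4\beta}\|\cdot\|^2)^*$ is convex and $2\beta$-smooth. Comparing conjugates gives
\begin{equation}
f(v)=\min_u\ \tilde f(u)+\beta\|v-u\|^2,\qquad\text{with minimizer } u(v)=v-\tfrac1{2\beta}\nabla f(v).
\label{eq:moreau}
\end{equation}
The map $u$ is nonexpansive, by cocoercivity of $\nabla f$. The gradient $\nabla\tilde f(y)$ is the fixed point of the $\frac12$-contraction $w\mapsto\nabla f(y+w/(2\beta))$, so it can be computed without communication. For $f=\frac\beta2\|\cdot-b\|^2$ we simply have $\tilde f=2f$.

For $y=(y_0,\dots,y_m)\in\R^d\times(\R^n)^m$, define
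\[
\Phi(x,y)=g(x)+\tilde f(y_0)+\beta\|Ax-y_0\|^2+\beta\sum_{j=1}^m\|x-y_j\|^2_{\Delta_j},\qquad\phi(y)=\min_x\Phi(x,y).
\]
The minimum is attained because $g$ is closed with bounded domain. Since every $\Delta_j\succeq0$, the function $\Phi$ is jointly convex, and hence $\phi$ is convex and finite. By \eqref{eq:moreau}, $\Phi(x,y)\ge\cF(x)$, with equality at $y=(u(Ax),x,\dots,x)$. Thus $\phi$ attains its minimum $\cF^\star$ at $y^\star=(u(A\alpha^\star),\alpha^\star,\dots,\alpha^\star)$.

\paragraph{Local Subproblems.} The terms of $\Phi$ that are quadratic in $x$ telescope. Minimizing $\Phi(\cdot,y)$ is therefore equivalent to
\begin{equation}
\min_x\ g(x)+\beta\|x\|_{M_m}^2-2\beta\Bigl\langle A^\top y_0+\sum_{j=1}^m\Delta_jy_j,\ x\Bigr\rangle,
\label{eq:sub}
\end{equation}
which separates over GPUs. Given a solution $x$, put
\begin{equation}
G_0=\tfrac1{4\beta}\nabla\tilde f(y_0)+\tfrac12(y_0-Ax),\qquad G_j=y_j-x\quad(j\ge1).
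\label{eq:G}
\end{equation}
Let $H_0=4\beta I$ and $H_j=2\beta\Delta_j$ for $j\ge1$, so that $\nabla_{y_j}\Phi(x,y)=H_jG_j$. From $\phi(y+v)\le\Phi(x,y+v)$ and the smoothness of $\tilde f$ we get
\begin{equation}
\phi(y+v)\le\phi(y)+\sum_{j=0}^m\Bigl(\langle H_jG_j,v_j\rangle+\tfrac12\|v_j\|^2_{H_j}\Bigr).
\label{eq:smooth}
\end{equation}
This forces every subgradient of $\phi$ at $y$ to equal $(H_jG_j)_j$. Hence $\phi$ is differentiable with $\nabla_j\phi(y)=H_jG_j$.

\begin{algorithm}[h]
\caption{Accelerated scheme for a chain of upper bounds}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha^{(0)}\in\dom g$ and positive integers $T_0,\dots,T_m$. Set $N=\sum_jT_j$ and $p_j=T_j/N$.
\STATE $y\leftarrow(u(A\alpha^{(0)}),\alpha^{(0)},\dots,\alpha^{(0)})$ and $z\leftarrow y$
\FOR{$s=0,\dots,N-1$}
\STATE $\tau\leftarrow2/(s+2)$ and $\tilde y\leftarrow(1-\tau)y+\tau z$
\STATE $x\leftarrow$ a solution of \eqref{eq:sub} at $\tilde y$, computed in parallel over GPUs
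\STATE draw a block $j$ with probability $p_j$, and form $G_j$ from \eqref{eq:G} at $\tilde y$
\STATE $y\leftarrow\tilde y$; then $y_j\leftarrow y_j-G_j$ and $z_j\leftarrow z_j-(p_j/\tau)G_j$
\ENDFOR
\STATE \textbf{Output:} a solution $\alpha$ of \eqref{eq:sub} at $y$
\end{algorithmic}
\end{algorithm}

For $j\ge1$, the vectors $y_j$ and $z_j$ influence the subtasks of Algorithm~\ref{alg} only through $\Delta_jy_j$ and $\Delta_jz_j$. Each GPU stores its coordinates of these products, along with copies of $y_0$ and $z_0$. Consequently, an iteration communicates only to compute $Ax$ if it draws $j=0$, and only to compute $\Delta_jx$ if it draws $j\ge1$.

\subsection{Convergence Guarantees}

\begin{lemma}\label{lem:chain}
With $e=\alpha^{(0)}-\alpha^\star$, the output of Algorithm~\ref{alg} satisfies
\[
\Exp[\varepsilon]\le\Psi:=\frac{8\beta\|Ae\|^2}{T_0^2}+4\beta\sum_{j=1}^m\frac{\|e\|^2_{\Delta_j}}{T_j^2}.
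\]
Suppose instead that each initial block and each direction $G_j$ has an error of at most $\xi$ in $\|\cdot\|_{H_j}$, not depending on future draws, and that the last subtask is solved to accuracy $\xi^2$. Then $\sqrt{\Exp[\varepsilon]}\le\sqrt\Psi+3N\xi$.
\end{lemma}

\begin{proof}
We apply the potential argument of \cite{nuacdm,qr} to $\phi$. Let $\|v\|_P^2=\sum_j\|v_j\|_{H_j}^2/p_j^2$. Consider one exact step from $(y,z)$ to $(y^+,z^+)$, and let $\Omega=\sum_jp_j\|G_j\|^2_{H_j}$. Conditionally on the past, \eqref{eq:smooth} and expansion of the square give
\begin{align*}
\Exp[\phi(y^+)]&\le\phi(\tilde y)-\tfrac12\Omega,\\
\Exp\bigl[\tfrac12\|z^+-y^\star\|_P^2\bigr]&=\tfrac12\|z-y^\star\|_P^2+\tau^{-1}\langle\nabla\phi(\tilde y),y^\star-z\rangle+\tfrac12\tau^{-2}\Omega.
\end{align*}
Since $\tilde y+\tau(y^\star-z)=(1-\tau)y+\tau y^\star$, convexity gives
\[
\phi(\tilde y)+\tau\langle\nabla\phi(\tilde y),y^\star-z\rangle\le(1-\tau)\phi(y)+\tau\cF^\star.
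\]
Combining the three relations cancels $\Omega$:
\begin{equation}
\Exp\Bigl[\frac{\phi(y^+)-\cF^\star}{\tau^2}+\frac12\|z^+-y^\star\|_P^2\Bigr]\le\frac{1-\tau}{\tau^2}\bigl(\phi(y)-\cF^\star\bigr)+\frac12\|z-y^\star\|_P^2.
\label{eq:step}
\end{equation}
Let $(y^s,z^s)$ be the state after $s$ steps. Put $\cE_0=\frac12\|z^0-y^\star\|_P^2$ and, for $s\ge1$,
\[
\cE_s=\tfrac{(s+1)^2}4\bigl(\phi(y^s)-\cF^\star\bigr)+\tfrac12\|z^s-y^\star\|_P^2.
\]
The factor $(1-\tau)/\tau^2=s(s+2)/4$ vanishes at $s=0$ and is at most $(s+1)^2/4$. So \eqref{eq:step} yields $\Exp[\cE_{s+1}]\le\Exp[\cE_s]$. The output satisfies $\cF(\alpha)\le\Phi(\alpha,y^N)=\phi(y^N)$, and therefore
\[
\Exp[\varepsilon]\le\frac{4\cE_0}{(N+1)^2}\le2\sum_{j=0}^m\frac{\|z_j^0-y_j^\star\|_{H_j}^2}{T_j^2}\le\Psi.
\]
The last inequality uses that $u$ is nonexpansive.

We turn to the inexact case. At any point, \eqref{eq:smooth} with $v_j=-G_j$ shows that $\frac12\|G_j\|_{H_j}^2\le\phi-\cF^\star$. Using \eqref{eq:smooth} again, a change of size $\xi$ in one block raises $\sqrt{\phi-\cF^\star}$ by at most $\xi/\sqrt2$. An error of size $\xi$ in $G_j$ also moves $z^+$ by at most $\xi/\tau$ in $\|\cdot\|_P$. Hence $\sqrt{\cE_{s+1}}$ exceeds its value after an exact step from the same state by at most $\xi/\tau\le\xi(N+1)/2$. Minkowski's inequality and \eqref{eq:step} give
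\[
\sqrt{\Exp[\cE_N]}\le\sqrt{\Exp[\cE_0]}+\xi N(N+1)/2.
\]
As $p_j\ge1/N$, the initial errors raise $\sqrt{\cE_0}$ by at most $\xi N\sqrt{(m+1)/2}$. This is at most $\xi N(N+1)/2$, because $N\ge m+1\ge2$. Multiplying by $2/(N+1)$ and adding $\xi$ for the last subtask proves the claim.
\end{proof}

\section{Hierarchy of Sketches}\label{app:hier}

\subsection{Construction}

We use the following result \cite[Corollary 2]{kl}. Let $\hat\Sigma$ be the sample covariance of $r$ independent $N(0,\Sigma)$ vectors, and let $a\ge1$. With probability at least $1-e^{-a}$,
\begin{equation}
\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\{\sqrt{k/r},\,k/r\},\qquad k=\max\{\tr\Sigma/\|\Sigma\|,\ a\},
\label{eq:kl}
\end{equation}
where $C$ is absolute. It implies a standard regularized embedding property.

\begin{lemma}\label{lem:embed}
There is an absolute $C_0\ge1$ such that the following holds for $\eta\in(0,1]$, $\nu>0$ and $a\ge1$. If $S\in\R^{r\times d}$ has independent $N(0,1/r)$ entries and $r\ge C_0\eta^{-2}(\rho/\sqrt\nu+a)$, then with probability at least $1-e^{-a}$,
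\[
\pm(A^\top S^\top SA-Q)\preceq\eta(Q+\nu D).
\]
\end{lemma}

\begin{proof}
We may assume $B\neq0$. Let $W=B^\top B+\nu I$. The rows of $\sqrt r\,SBW^{-1/2}$ are independent Gaussian vectors with covariance $\Sigma=W^{-1/2}B^\top BW^{-1/2}$. We have $\|\Sigma\|\le1$ and, by \eqref{eq:rho},
\[
\tr\Sigma\le\sum_{i\ge1}\frac{\rho^2}{\rho^2+\nu i^2}\le\frac{\pi\rho}{2\sqrt\nu}.
\]
The right side of \eqref{eq:kl} is at most $C\max\{\sqrt b,b\}$ with $b=(\tr\Sigma+a)/r$. For $C_0$ large enough this is at most $\eta$. Then $\pm(B^\top S^\top SB-B^\top B)\preceq\eta W$, and we multiply by $D^{1/2}$ on both sides.
\end{proof}

For $1\le j\le h$, set
\[
\lambda_j=4^{j-h},\qquad a_j=h+1-j+\log\tfrac1\delta,\qquad r_j=\min\Bigl\{d,\ \Bigl\lceil16C_0h^2\Bigl(\frac{\rho\,2^{h-j}}{\sqrt h}+a_j\Bigr)\Bigr\rceil\Bigr\}.
\]
Let $S_j$ be a Gaussian sketch with $r_j$ rows if $r_j<d$, and let $S_j=I$ otherwise. Also set $S_0=I$, $r_0=d$ and $\lambda_0=0$. Write $Q_j=A^\top S_j^\top S_jA$. We apply Lemma~\ref{lem:embed} with $\eta=1/(4h)$ and $\nu=h\lambda_j$. Since $\sum_je^{-a_j}\le\delta$, with probability at least $1-\delta$ we have
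\begin{equation}
\pm(Q_j-Q)\preceq\frac1{4h}Q+\frac{\lambda_j}4D\qquad(0\le j\le h).
\label{eq:good}
\end{equation}
This event does not involve the iterates, and we assume it from now on. It implies $Q_j\preceq\frac32D$. Our chain has $m=h+2$ and is given by
\begin{equation}
M_j=\Bigl(1+\frac jh\Bigr)Q_j+2\lambda_jD\quad(0\le j\le h),\qquad M_{h+1}=6D,\qquad M_{h+2}=6D'.
\label{eq:chain}
\end{equation}

\begin{lemma}\label{lem:mono}
For $1\le j\le h$ we have $\frac12\lambda_jD\preceq\Delta_j\preceq\frac2hQ+3\lambda_jD$. Moreover, $D\preceq\Delta_{h+1}\preceq4D$ and $\Delta_{h+2}=6(D'-D)$. In particular, the chain is monotone.
\end{lemma}

\begin{proof}
For $1\le j\le h$, write $\Delta_j=\frac1hQ+2(\lambda_j-\lambda_{j-1})D+E_j$, where
\[
E_j=\bigl(1+\tfrac jh\bigr)(Q_j-Q)-\bigl(1+\tfrac{j-1}h\bigr)(Q_{j-1}-Q).
\]
Both coefficients lie in $[1,2]$, so \eqref{eq:good} gives $\pm E_j\preceq\frac1hQ+\frac12(\lambda_j+\lambda_{j-1})D$. Hence
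\[
\bigl(\tfrac32\lambda_j-\tfrac52\lambda_{j-1}\bigr)D\preceq\Delta_j\preceq\tfrac2hQ+\tfrac52\lambda_jD,
\]
and the first claim follows from $\lambda_{j-1}\le\lambda_j/4$. Finally, $M_h=2Q_h+2D$ lies between $2D$ and $5D$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w_j=\min\{j,\,h+1-j,\,\sqrt h\}$. We run Algorithm~\ref{alg} on the chain \eqref{eq:chain} with
\[
T_0=t_0,\qquad T_j=\lceil w_j2^{j-h}t_1\rceil\quad(1\le j\le h),\qquad T_{h+1}=t_1,\qquad T_{h+2}=t_1t_2.
\]
The definition of $h$ gives $t_0\le2^{1-h}t_1<2t_0$. Thus $T_1\le2t_0$, and $t_0\le T_j\le2w_j2^{j-h}t_1$ for $1\le j\le h$.

\textit{Error.} For $1\le j\le h$ we have $\lambda_j/T_j^2\le1/(w_jt_1)^2$, and $\sum_jw_j^{-2}\le\pi^2/3+1<4.3$. Lemma~\ref{lem:mono} then gives
\[
\sum_{j=1}^h\frac{\Delta_j}{T_j^2}\preceq\frac{2Q}{t_0^2}+\frac{13D}{t_1^2}.
\]
Adding the blocks $0$, $h+1$ and $h+2$, the quantity in Lemma~\ref{lem:chain} satisfies
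\begin{equation}
\Psi\le\beta\left[\frac{16\|Ae\|^2}{t_0^2}+\frac{68\|e\|_D^2}{t_1^2}+\frac{24\|e\|^2_{D'-D}}{(t_1t_2)^2}\right].
\label{eq:psi}
\end{equation}

\textit{Rounds.} Block $j$ is drawn $T_j$ times in expectation, and block $h+2$ does not use the network. Since $\sum_jw_j2^{j-h}\le\sum_{i\ge0}(i+1)2^{-i}=4$, the expected number of network rounds in the loop is at most $t_0+8t_1+t_1\le10t_1$. For the same reason, $N\le11t_1t_2$.

\textit{Traffic.} A GPU that knows $S_jAx$ can form its coordinates of $Q_jx$. Products with $D$ and $D'$ do not use the network. So block $0$ needs a message of length $d$, a block $1\le j\le h$ needs length $r_{j-1}+r_j\le2r_{j-1}$, and block $h+1$ needs length $r_h$. For $1\le j\le h$ we have $T_{j+1}\le4\sqrt h\,2^{j-h}t_1$. The expected traffic $V$ of the loop therefore satisfies
\begin{align*}
V&\le5dt_0+2\sum_{j=1}^hr_jT_{j+1}
\le5dt_0+O\Bigl(t_1h^2\sum_{j=1}^h\bigl(\rho+\sqrt h\,2^{j-h}a_j\bigr)\Bigr)\\
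&=O\bigl(dt_0+\rho\,t_1h^3\log(2/\delta)\bigr).
\end{align*}
No message is longer than $2d$, so also $V\le20dt_1$. The initialization sends one message for each block, all in one round, with total length at most $V$.

\textit{Fixed budgets.} The sequence of blocks does not depend on the iterates, so it can be drawn in advance. By Markov's inequality, with probability at least $1/2$ it requires at most $40t_1$ rounds and traffic at most $4V$. The nodes redraw it from the common seed until both conditions hold. Since $\varepsilon\ge0$, this conditioning at most doubles $\Exp[\varepsilon]$. Now \eqref{eq:psi} gives \eqref{eq:rate}.
\end{proof}

\begin{remark}
For $\rho=d$, all sketches are the identity. The bound \eqref{eq:rate} then holds with no failure probability, at traffic $O(dt_1)$.
\end{remark}

\paragraph{End-to-End Rate.} We now restart the scheme, with $D=D'=c_AI$ and $t_2=1$. Write $U=\beta c_AR^2$.

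\begin{proof}[Proof of Corollary~\ref{cor:sc}]
The function $\cF-\frac\gamma2\|A\cdot\|^2$ is convex, so optimality of $\alpha^\star$ gives
\begin{equation}
\cF(\alpha)-\cF^\star\ge\tfrac\gamma2\|A(\alpha-\alpha^\star)\|^2.
\label{eq:growth}
\end{equation}
Let $t_\star=\lceil47\sqrt{\beta/\gamma}\rceil$. Since $272/47^2<1/8$, for $t_0=t_\star$ the first term of \eqref{eq:rate} is at most one eighth of the starting suboptimality.

(a) Run stages $i=0,\dots,J$ with $J=\lceil\log_2t\rceil$, each starting from the previous output. Stage $i$ uses $t_1=2^i$, $t_0=\min\{t_\star,2^i\}$, failure probability $\delta_i=\delta2^{i-J-1}$ and a fresh schedule. With probability at least $1-\delta$, \eqref{eq:good} holds in all stages. We claim that the error after stage $i$ satisfies $\Exp[\varepsilon_i]\le1088U/4^i$.

Since $\|e\|\le2R$, the second term of \eqref{eq:rate} is at most $544U/4^i$, and the third vanishes. If $t_0=2^i$, which includes $i=0$, the first term is at most the second. Otherwise its expectation is at most $\Exp[\varepsilon_{i-1}]/8\le544U/4^i$, by induction. This proves the claim. The costs follow by summing over stages, using $\sum_i2^i\log(2/\delta_i)=O(t\log(2/\delta))$.

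(b) Take $t_1=\lceil47\sqrt\kappa\rceil$ and $t_0=\min\{t_\star,t_1\}$, and reuse the same sketches in all stages. Since $\cF(\alpha)-\cF^\star\ge\frac\mu2\|\alpha-\alpha^\star\|^2$, the second term of \eqref{eq:rate} is at most one eighth of the starting suboptimality. So is the first term, for either value of $t_0$. Each stage therefore divides the expected error by at least four.
\end{proof}

\subsection{Inexact Subtasks and Rounding}\label{app:inexact}

With errors of size $\xi$, Lemma~\ref{lem:chain} and the conditioning on the schedule give
\begin{equation}
\Exp[\varepsilon]\le4\Psi+36N^2\xi^2.
\label{eq:inexact}
\end{equation}

\textit{Subtasks.} Let $\hat x$ solve \eqref{eq:sub} to accuracy $\zeta$, and let $x$ be an exact solution. As in \eqref{eq:growth}, $\beta\|\hat x-x\|_{M_m}^2\le\zeta$. Since $Q\preceq M_m$ and $\Delta_j\preceq M_m$, we may take $\xi^2=2\zeta$ in \eqref{eq:inexact}. This proves the claim about inexact solvers in Section~\ref{sec:impl}. An error in evaluating $\nabla\tilde f$ is an error in $G_0$ and is covered in the same way.

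\textit{Rounding.} Use the Euclidean choice and $t_2=1$, and put $\omega=\sqrt{c_A}R/(330t_1^3)$. Each node rounds the entries of its contribution to a grid of width $\omega/(K\sqrt d)$, and the rounded values are added exactly. Every received vector $S_jAx$ then has error at most $\omega$. Before rounding, every contribution and partial sum has norm at most $\|S_jA\|R\le\sqrt{3c_A/2}\,R$. Hence $O(\log(2Kdt_1))$ bits per entry suffice.

For $1\le j\le h+1$, the computed value of $\Delta_jx$ has an error $q$ with $\|q\|\le4\sqrt{3c_A/2}\,\omega\le5\sqrt{c_A}\,\omega$. Since $\lambda_1\ge t_1^{-2}$, Lemma~\ref{lem:mono} gives $\Delta_j\succeq\frac{c_A}{2t_1^2}I$. The computed value thus equals $\Delta_j(x+v)$ with $v=\Delta_j^{-1}q$, and
\[
\|v\|_{H_j}^2=2\beta\,q^\top\Delta_j^{-1}q\le100\,\beta t_1^2\omega^2.
\]
The same estimate applies to the initialization. The errors in block $0$ are at most $2\sqrt\beta\,\omega$, and block $h+2$ has none. We may therefore take $\xi=10\sqrt\beta\,t_1\omega$. With $N\le11t_1$, \eqref{eq:inexact} becomes $\Exp[\varepsilon]\le4\Psi+4U/t_1^2$. The proof of Corollary~\ref{cor:sc}(a) now applies with larger absolute constants.

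\section{Proof of Theorem~\ref{thm:bits}}\label{app:bits}

\subsection{Upper Bound}

It suffices to attain $\Exp[\varepsilon]=O(U/t^2)$ on an event of probability at least $1-c/2$ over the sketches, with an error constant independent of $c$. Replacing $t$ by a constant multiple and applying Markov's inequality then gives the required guarantee. For $d\le\rho t^3$, this is Corollary~\ref{cor:sc}(a) with rounding.

For $d>\rho t^3$ we first reduce the dimension. Let $S$ be a Gaussian sketch with $r=\lceil C_0t^2(\rho t+a)\rceil=O(\rho t^3)$ rows, where $a=\log(8/c)$. Put $\tilde A=SA$ and $E=\tilde A^\top\tilde A-Q$. Apply Lemma~\ref{lem:embed} with $(\eta,\nu)=(1/t,t^{-2})$ and with $(\eta,\nu)=(1,t^{-6})$. With probability at least $1-c/4$,
\[
\pm E\preceq W/t\quad\text{for }W=Q+c_At^{-2}I,\qquad\text{and}\qquad\tilde A^\top\tilde A\preceq2Q+c_At^{-6}I.
\]
The second relation gives $\|\tilde A\|^2\le3c_A$. For $i\le r$ it also gives $s_i(\tilde A)^2\le c_A(2\rho^2/i^2+t^{-6})=O(c_A\rho^2/i^2)$, and the remaining singular values vanish. So we can apply Corollary~\ref{cor:sc}(a), with rounding and $\delta=c/4$, to $\frac\beta2\|\tilde A\alpha\|^2+g(\alpha)$. Within the stated number of bits it returns a point $\alpha$ whose suboptimality $\tilde\varepsilon$ for that problem has expectation $O(U/t^2)$.

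The two objectives differ by $\frac\beta2\alpha^\top E\alpha$. Using $W\preceq2c_AI$ and then \eqref{eq:growth} with $\gamma=\beta$, we find
\begin{align*}
\varepsilon-\tilde\varepsilon&\le\frac\beta2\bigl|\langle\alpha+\alpha^\star,E(\alpha-\alpha^\star)\rangle\bigr|
\le\frac{\beta\sqrt{2c_A}R}{t}\|\alpha-\alpha^\star\|_W\\
&\le\frac\beta4\|\alpha-\alpha^\star\|_W^2+\frac{2U}{t^2}\le\frac\varepsilon2+\frac{3U}{t^2}.
\end{align*}
Hence $\varepsilon\le2\tilde\varepsilon+6U/t^2$. \qed

\subsection{Lower Bound}

We use \cite[Theorem 2.7]{cr}: there is an absolute $\epsilon_0>0$ with the following property. Suppose that two parties hold independent uniform vectors $p',q\in\{\pm1\}^{d'}$, and must distinguish $\langle p',q\rangle\ge2\sqrt{d'}$ from $\langle p',q\rangle<-2\sqrt{d'}$. Any answer is accepted on the other inputs. Then every deterministic protocol that errs with probability at most $\epsilon_0$ uses $\Omega(d')$ bits.

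\textit{The instance.} Let $k=\min\{t,\lfloor(d/\rho)^{1/3}\rfloor\}$, $b=\lfloor\rho k\rfloor$ and $d'=bk^2$. Then
\[
\tfrac1{16}\min\{d,\rho t^3\}\le d'\le d.
\]
Split the first $d'$ coordinates of $\R^d$ into $b$ groups of size $k^2$. For $p,q\in\{\pm1\}^{d'}$, let $p_i$ and $q_i$ be their restrictions to group $i$. All vectors are padded with zeros. Fix an absolute constant $\Lambda\ge1$ with $\Lambda^{-4}+5\Lambda^{-2}\le\epsilon_0$, and let $c\le\Lambda^{-4}$.

Node 1 holds the single column $p/\sqrt{d'}$, with its coefficient constrained to equal $1$. Node 2 holds the $b$ orthogonal columns $-\Lambda q_i/k^2$, with constraints $|\alpha_i|\le1/\sqrt b$. The $g_i$ are the indicator functions of these constraints. We have $\|A\|\le1+\Lambda/k\le2\Lambda$ and $\|A\|_*\le1+b\Lambda/k\le2\Lambda\rho$. The instance is therefore admissible for $\beta=1$, $c_A=4\Lambda^2$ and $R^2=2$. Other values of these parameters follow by rescaling.

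Put $Z_i=\langle p_i,q_i\rangle/k$ and $\hat Z_i=\Lambda\sqrt b\,\alpha_i\in[-\Lambda,\Lambda]$. Expanding the square shows that, up to a term independent of $\alpha$,
\[
\cF(\alpha)=\frac1{2bk^2}\sum_{i=1}^b(\hat Z_i-Z_i)^2.
\]
The minimum of the sum is $\sum_i(|Z_i|-\Lambda)_+^2\le\sum_iZ_i^4/\Lambda^2$. On the event $\mathcal S$ that the protocol succeeds, $2k^2\varepsilon\le16c\Lambda^2$, because $k\le t$. For independent uniform $p$ and $q$ we have $\Exp[Z_i^4]\le3$, and so
\begin{equation}
\Exp\Bigl[\mathbf 1_{\mathcal S}\,\frac1b\sum_{i=1}^b(\hat Z_i-Z_i)^2\Bigr]\le16c\Lambda^2+\frac3{\Lambda^2}\le\frac{19}{\Lambda^2}.
\label{eq:mse}
\end{equation}

\textit{The reduction.} Given $(p',q)$, the nodes draw public random signs $\chi_1,\dots,\chi_b$ and set $p_i=\chi_ip'_i$. They run the training protocol on $(p,q)$ with independent coins. The pair $(p,q)$ is uniform and independent of $\chi$, so $(Z,\hat Z,\mathcal S)$ is also independent of $\chi$. Node 2 estimates
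\[
Y=\frac{\langle p',q\rangle}{\sqrt{d'}}=\frac1{\sqrt b}\sum_i\chi_iZ_i\qquad\text{by}\qquad\hat Y=\frac1{\sqrt b}\sum_i\chi_i\hat Z_i,
\]
and announces the sign of $\hat Y$ with one more bit. Averaging over $\chi$ cancels the cross terms, so $\Exp[\mathbf 1_{\mathcal S}(\hat Y-Y)^2]$ equals the left side of \eqref{eq:mse}. The answer is correct whenever $|\hat Y-Y|<2$. The error probability is thus at most $c+19/(4\Lambda^2)\le\epsilon_0$.

Fixing the coins gives a deterministic protocol with at most this error. Hence $\mathcal B+1=\Omega(d')=\Omega(\min\{d,\rho t^3\})$. Decreasing $c$ only makes the training task harder, so the stated inequality holds for a sufficiently small absolute $c$. \qed

\end{document}
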